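# Sharp bounds on the number of falsely separated successive groups in fused group regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear model with $g$ ordered groups of deterministic explanatory variables, where $g$ may be proportional to the sample size $n$. For finitely many well separated changes of the coefficients, a suitably tuned fused group quantile estimator is shown to report $O_{\mathbb P}(\log^2n)$ changes and to have Euclidean error $O_{\mathbb P}(n^{-1/2}\log^2n)$. This requires bounded covariates and a well conditioned Gram matrix, but no moment of the errors. For integrable errors we give bounds in expectation that allow a growing number of changes, and designs on which they are attained. The squared logarithm becomes a single logarithm for designs with small leverage, and for least squares. These results correct and sharpen those of Ciuperca, Maciak and Wahl (2019), whose bound on the number of reported changes is of order $(n/\log n)^{1/2}$ for their suggested tuning.

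## 1. Introduction

This paper asks how many successive groups of coefficients a fused penalty separates by mistake, when the number of groups is comparable to the number of observations. We give upper and lower bounds for the quantile and least squares (LS) loss functions, together with convergence rates.

The closest work is Ciuperca, Maciak and Wahl (2019), hereafter CMW, which follows the study of $g=O(n^c)$, $c<1$, by Ciuperca (2017). Take $b_n\to0$ with $n^{1/2}b_n\to\infty$, and a tuning parameter $\lambda_n=o(b_n)$. Theorems 3.3 and 3.4 of CMW state that the fused group quantile estimator has $L_1$ error $O_{\mathbb P}(b_n)$ and makes at most $C\max(b_n/\lambda_n,1/b_n)$ false detections. Section 4 shows that both statements fail in this generality, and that no estimator is uniformly consistent in $L_1$. The norm and the tuning therefore have to be changed. No result of CMW is used below.

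Most other work concerns the identity design. For the LS loss, fast rates are proved by Dalalyan et al. (2017), Guntuboyina et al. (2020) and Ortelli and van de Geer (2021), and limit laws by Ghoshal et al. (2026). For the quantile loss, Madrid Padilla and Chatterjee (2022) bound a Huber-type risk and Ghoshal and Chatterjee (2026) bound the pointwise error. Gao (2021) bounds the number of blocks by a quantity of order $n^{1/2}$ at the usual tuning. For general designs, Wang et al. (2022) bound the error of fused LS estimators under Gaussian noise, and remove spurious changes by post-processing. Belloni and Chernozhukov (2011) bound the model size of the quantile LASSO under restricted eigenvalue and nonlinearity conditions. Such conditions are not available here, since passing to differences makes neighbouring columns almost collinear.

In the present paper we determine the worst-case expected number of false detections of the quantile estimator. With $s$ changes at distance at least $\Delta$, its order is
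$$\frac{g}{n\lambda_n^2}+s^2\log^2\Delta$$
in the range specified in Section 3. We know of no earlier polylogarithmic bound for this estimator with a general design, nor of the gap between the two losses found here.

The model and assumptions are in Section 2, and the results in Section 3. Section 4 gives examples that delimit them. All proofs are collected in Section 5.

## 2. Model

We observe
$$Y_i=\sum_{j=1}^g X_{i,j}^\top\beta_j^0+\varepsilon_i=\mathbb X_i^\top\beta^0+\varepsilon_i,\qquad i=1,\dots,n,$$
with deterministic $X_{i,j}\in\mathbb R^p$ and i.i.d. errors. The matrix with rows $\mathbb X_i^\top$ is denoted by $\mathbb X$. The dimension $p$ and the error law are fixed, while $g$, $\mathbb X$ and $\beta^0$ may depend on $n$.

Write $D\beta_j=\beta_j-\beta_{j-1}$, $\mathcal B^0=\{j\ge2:D\beta_j^0\ne0\}$ and $s=|\mathcal B^0|$. Let $\Delta$ be the smallest length of a maximal interval of $\{1,\dots,g\}$ on which $\beta^0$ is constant. The positive constants $c,C$ may change from line to line. They depend only on $p$, the penalty norm, the error law and the constants in the assumptions.

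**Assumptions**

**(A1)** $\max_i\|\mathbb X_i\|_\infty\le C_0$.

**(A2)** The eigenvalues of $n^{-1}\mathbb X^\top\mathbb X$ lie in a fixed interval $[m_0,M_0]\subset(0,\infty)$.

These are the design assumptions of CMW. Note that (A2) implies $gp\le n$.

## 3. Estimation methods

Fix $q\ge1$. For a tuning parameter $\lambda_n>0$, put $\ell=n\lambda_n^2$.

### 3.1 Quantile loss function

**(A3)** The distribution function $F$ of the errors is continuous and $F(0)=\tau\in(0,1)$. In a neighbourhood of zero, $F$ has a density bounded away from zero and infinity.

This is weaker than the assumption of CMW, which includes compact support. With $\rho_\tau(x)=x(\tau-\mathbf 1_{x<0})$, let $\hat\beta$ minimize
$$\sum_{i=1}^n\rho_\tau(Y_i-\mathbb X_i^\top\beta)+n\lambda_n\sum_{j=2}^g\|D\beta_j\|_q .$$
If there are several minimizers, we take the lexicographically smallest. Put $\hat{\mathcal B}=\{j:D\hat\beta_j\neq0\}$. The first three theorems use the tuning condition
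$$s\ell\le c_0\Delta,\tag{1}$$
where $c_0\in(0,1]$ is a constant fixed in Section 5.

**Theorem 3.1.** *Assume (A2), (A3), (1) and $\mathbb E|\varepsilon_1|<\infty$. Then*
$$\mathbb E|\hat{\mathcal B}|+n^{1/2}\,\mathbb E\|\hat\beta-\beta^0\|_2\le C\Big(1+\frac g\ell+s^2\log^2(e\Delta)\Big).$$

**Example.** If $\Delta\asymp g$ and $\lambda_n=(g/n)^{1/2}/\log n$, the bound is $O(\log^2n)$.

Bounded covariates allow the moment condition to be removed.

**Theorem 3.2.** *Assume (A1), (A2), (A3), (1) and $\min(\ell,\Delta)\ge c_1g$ for a fixed $c_1>0$. Then*
$$|\hat{\mathcal B}|=O_{\mathbb P}\big(\log^2(eg)\big),\qquad \|\hat\beta-\beta^0\|_2=O_{\mathbb P}\big(n^{-1/2}\log^2(eg)\big).$$

Since $\|D\hat\beta_j-D\beta^0_j\|_2\le\sqrt2\,\|\hat\beta-\beta^0\|_2$, thresholding gives exact detection.

**Corollary 3.3.** *In Theorem 3.2, let $t_nn^{1/2}/\log^2(eg)\to\infty$ and $\|D\beta_j^0\|_2\ge2t_n$ on $\mathcal B^0$. Then $\{j:\|D\hat\beta_j\|_2>t_n\}=\mathcal B^0$ with probability tending to one.*

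The next theorem shows that the terms in Theorem 3.1 are needed.

**Theorem 3.4.** *Assume (A3), with a log-concave error density.*

*(i) Under (A2) and (1), if $\|D\beta^0_j\|_2\ge n^{-1/2}$ on $\mathcal B^0$, then*
$$\mathbb E|\hat{\mathcal B}|\ge c\Big(\frac g{1+\ell}+s\lfloor\log_4\Delta\rfloor\Big)-C.$$

*(ii) Let $p=1$, $g=n$, $\Delta\ge C$, $1\le s\le\Delta^{1/2}$ and $|D\beta_j^0|\ge1$ on $\mathcal B^0$. There is a design satisfying (A1) and (A2) with $C_0=3$, $m_0=1/4$, $M_0=4$ such that, for every $\lambda_n$ satisfying (1),*
$$\mathbb E|\hat{\mathcal B}\setminus\mathcal B^0|\ge cs^2\log^2\Delta .$$
*If moreover $g/\ell\le cs^2\log^2\Delta$, then $n^{1/2}\mathbb E\|\hat\beta-\beta^0\|_2\ge cs^2\log^2\Delta$.*

On the designs of (ii), Theorems 3.1 and 3.4 together give
$$\mathbb E|\hat{\mathcal B}\setminus\mathcal B^0|\asymp g/\ell+s^2\log^2\Delta\qquad\text{for }1\le\ell\le c_0\Delta/s .$$
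The square is caused by one highly influential observation. To measure such influence, define
$$\kappa_n=\max_{i}\max_S\,(n|S|)^{-1/2}\Big\|\sum_{j\in S}X_{i,j}\Big\|_2,\qquad R_n=1+\frac g\ell+\frac{s\ell}\Delta+s\log(e\Delta),$$
where $S$ ranges over the intervals of $\{1,\dots,g\}$.

**Theorem 3.5.** *Under (A2) and (A3), for every $\lambda_n>0$ and $0<T\le1/\kappa_n$,*
$$\mathbb P\big[|\hat{\mathcal B}|+n\|\hat\beta-\beta^0\|_2^2\ge T\big]\le CR_n/T.$$

**Example.** Let $\ell\asymp\Delta\asymp g$ and $\kappa_n\log n\to0$. Then $|\hat{\mathcal B}|=O_{\mathbb P}(\log n)$ and $\|\hat\beta-\beta^0\|_2=O_{\mathbb P}((n^{-1}\log n)^{1/2})$. The condition on $\kappa_n$ holds under (A1) if $g\log^2n=o(n)$. For independent, centred, uniformly sub-Gaussian covariates, a union bound gives $\kappa_n=O_{\mathbb P}((n^{-1}\log n)^{1/2})$ for any $g\le n$.

### 3.2 Least squares loss function

Define $\hat\beta_{LS}$ and $\hat{\mathcal B}_{LS}$ in the same way, with $x^2$ in place of $\rho_\tau(x)$.

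**(A4)** The errors are centred and have an absolutely continuous density $f$. Both $\varepsilon_1$ and $(f'/f)(\varepsilon_1)$ have a finite moment of some order $r_0>4$.

**Theorem 3.6.** *Under (A2) and (A4), for every $\lambda_n>0$,*
$$\mathbb E|\hat{\mathcal B}_{LS}|+n\,\mathbb E\|\hat\beta_{LS}-\beta^0\|_2^2\le CR_n .$$
*If the errors are Gaussian and $\|D\beta^0_j\|_2\ge n^{-1/2}$ on $\mathcal B^0$, then also*
$$\mathbb E|\hat{\mathcal B}_{LS}|\ge c\Big(\frac g{1+\ell}+s\lfloor\log_4\Delta\rfloor\Big)-C\Big(1+\frac{s\ell}\Delta\Big).$$

Thus the squared logarithm does not occur for least squares. This theorem serves as a benchmark. Assumption (A4) is stronger than the finite variance used in CMW. For Gaussian errors and $p=1$, the upper bound is close to what follows from Guntuboyina et al. (2020) and Tibshirani and Taylor (2011).

## 4. Examples and numerical evidence

**Small tuning parameters.** Let $p=1$, $g=n=2^k$, $\tau=1/2$ and $\beta^0=0$. Take the Sylvester–Hadamard matrix for $\mathbb X$, uniform errors on $[-1,1]$, and $\lambda_n=1/(5n)$. All assumptions of CMW hold with $b_n=(n^{-1}\log n)^{1/2}$.

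Moving from $\mathbb X^{-1}Y$ by a vector $v$ increases the loss by $\|\mathbb Xv\|_1/2\ge n^{1/2}\|v\|_2/2\ge\|v\|_1/2$. It decreases the penalty by at most $2\|v\|_1/5$. Hence $\hat\beta=\mathbb X^{-1}Y$, and almost surely
$$|\hat{\mathcal B}|=n-1,\qquad\|\hat\beta\|_1\ge n^{-1/2}\|\varepsilon\|_2\to3^{-1/2}.$$
This contradicts Theorems 3.3 and 3.4 of CMW.

Their Table 1, computed with $\ell<1$ and $g=n=200$, reports 115 quantile detections per true change for two segments and Gaussian errors. This agrees qualitatively with Theorem 3.4(i), although that square random design does not satisfy (A2) uniformly.

**The $L_1$ norm.** In the same Hadamard model, the parameters $0$ and $n^{-1}(1,\dots,1)^\top$ are at $L_1$ distance one. They differ only by a unit shift of $Y_1$, so their laws are at total variation distance $1/2$. No estimator is $L_1$-consistent under both.

**Large tuning parameters.** Condition (1) cannot be dropped. Let $p=1$, $g=n=3\Delta$, and let $\beta^0$ be the indicator of the middle third. Use the design (10) below with $y=\beta^0$, and suppose $4\ell>\Delta$.

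If $\hat\beta$ had both true jumps with the correct signs, subtract $xn^{-1/2}(\bar y+o)$ for a small $x>0$, with $\bar y$ and $o$ as in (10). The loss would rise by at most $x$ and the penalty would fall by $2x(\ell/\Delta)^{1/2}>x$. This is impossible, so $\|\hat\beta-\beta^0\|_2\ge2^{-1/2}$ for every sample.

## 5. Proofs

Put $A=n^{-1/2}\mathbb X$, $\theta=n^{1/2}\beta^0$, $u=n^{1/2}(\beta-\beta^0)$ and $\mu=\ell^{1/2}$. By (A2), $\|Au\|_2\asymp\|u\|_2$. Up to a constant, the quantile criterion is
$$\sum_i\rho_\tau(\varepsilon_i-(Au)_i)+\phi(u),\qquad\phi(u)=\mu\sum_{j=2}^g\big(\|D\theta_j+Du_j\|_q-\|D\theta_j\|_q\big).\tag2$$
Let $H(x)=x^2$ for $|x|\le1$ and $H(x)=2|x|-1$ otherwise. For vectors put $H(z)=\sum_iH(z_i)$. This function is convex, and for $0\le\delta\le1$,
$$H(z+z')\le2H(z)+2H(z'),\quad H(\delta z)\le\delta H(z),\quad H(z)\le\|z\|_2^2,\quad\|z\|_2\le1+2H(z).$$
Let $\psi(y)=\tau-\mathbf 1_{y<0}$ and $\psi=(\psi(\varepsilon_i))_i$. Let $\chi_t$ clip each coordinate to $[-t,t]$, and put $d_j=\operatorname{dist}(j,\mathcal B^0)$. Given a partition of $\{1,\dots,g\}$ into $N$ intervals $P$, called blocks, write $\bar u$ for the blockwise average of $u$ and
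$$\Omega(u)=\sum_P|P|^{1/2}\sum_{j:\,j-1,j\in P}\|Du_j\|_q .$$

Let $\mathcal E(S,r)$ be the logarithm of the least number of sets of Euclidean diameter at most $r$ that cover $S$. We use two facts from van der Vaart and Wellner (1996).

* Functions on $[0,1]$ with supremum norm and variation at most $V$ have $L^2$ entropy at most $CV/r$. This is their Theorem 2.7.5, applied to the two monotone parts.
* Dudley's bound (their Corollary 2.2.5). If $0\in S$ and the $\eta_i$ are independent and centred with sub-Gaussian norm at most $\sigma$, then $\sup_{z\in S}|\langle\eta,z\rangle|$ has sub-Gaussian norm at most $C\sigma\int_0^{\operatorname{diam}S}(1+\mathcal E(S,r))^{1/2}dr$.

The first lemma uses interpolating dual vectors, as in Ortelli and van de Geer (2021). The free parameter $a$ will let us keep $\nu$ small.

**Lemma 5.1.** *(i) For $1\le b\le\Delta$,*
$$\phi(u)\ge\mu\sum_{j:\,d_j\ge b/2}\|Du_j\|_q-C(s\ell/b)^{1/2}\|u\|_2.$$
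*(ii) For $0<a\le1$ there is a deterministic partition such that $\phi(u)\ge\Omega(u)/2-\nu\|u\|_2$ for all $u$, where*
$$N\le C\Big(1+\frac g\ell+\frac{s\log(e\Delta)}a\Big),\qquad\nu^2\le C\Big(\frac{s\ell}\Delta+as\log(e\Delta)\Big).$$

**Proof.** For $0\le a\le1$ let $\omega(d)=\min(\mu,\,2\mu d/b+\sqrt{ad})$, with $\omega(\infty)=\mu$. For $k\in\mathcal B^0$ choose $v_k$ of dual norm one with $\langle v_k,D\theta_k\rangle=\|D\theta_k\|_q$, and put
$$\xi_j=\sum_{k\in\mathcal B^0}\big(\mu-\omega(|j-k|)\big)v_k.$$
Since $b\le\Delta$, at most one summand is nonzero, and $\xi_1=\xi_{g+1}=0$. The $j$th term of $\phi(u)$ is at least $\langle\xi_j,Du_j\rangle+\omega(d_j)\|Du_j\|_q$. Moreover $\sum_j\langle\xi_j,Du_j\rangle=\sum_j\langle\xi_j-\xi_{j+1},u_j\rangle$, and
$$\sum_j\|\xi_j-\xi_{j+1}\|_2^2\le Cs\sum_{0\le d<b/2}\Big(\frac\ell{b^2}+\frac a{d+1}\Big)\le Cs\Big(\frac\ell b+a\log(eb)\Big).$$
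Taking $a=0$ proves (i).

For (ii) take $b=\Delta$. Start a block at every $j\equiv1\pmod{\lceil\ell\rceil}$, at every $k\in\mathcal B^0$, and at every index $k\pm\lfloor(1+a)^m\rfloor$ with $k\in\mathcal B^0$, $m\ge0$ and $(1+a)^m\le\Delta$. This gives the bound on $N$.

Suppose $j-1,j\in P$. Then $2\le|P|\le\lceil\ell\rceil$, so $|P|\le2\ell$. If $d_j<\Delta/2$, let $x$ be the largest power of $1+a$ not exceeding $d_j$. Then $|P|\le\lfloor(1+a)x\rfloor-\lfloor x\rfloor\le ax+1$, so $|P|\le2ad_j$. In all cases $\omega(d_j)\ge(|P|/2)^{1/2}$. ∎

**Lemma 5.2.** *(i) For all $T,r>0$, $\mathcal E(\{u-\bar u:\Omega(u)\le T\},r)\le CT\sqrt N/r$. Hence a set $S\subset\{\Omega\le T\}$ of diameter at most $d$ satisfies*
$$\mathcal E(S,r)\le CT\sqrt N/r+CN\log(1+Cd/r).$$
*(ii) For $t\ge1$ and $\gamma>0$,*
$$\mathbb E\sup_u\big[\langle\psi,\chi_t(Au)\rangle-\gamma H(Au)-\gamma\Omega(u)\big]\le C_{t,\gamma}N.$$

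**Proof.** (i) Treat the $p$ coordinates separately. Form a step function on $[0,N]$ by giving the index $j\in P$ an interval of length $1/|P|$ and the value $|P|^{1/2}(u_j-\bar u_j)$. This map is an isometry into $L^2[0,N]$. Since $u-\bar u$ has mean zero on each block, the function has supremum norm at most $T$ and variation at most $3T$. Rescaling to $[0,1]$ gives the first bound. The second follows by a volume argument, since $\bar u$ lies in a space of dimension $pN$.

(ii) For $T\ge N$ let $\mathcal U_T=\{u:H(Au)+\Omega(u)\le T\}$, and let $0<\delta\le1$. By (i), $\mathcal U_T$ splits into at most $\exp(C\sqrt{NT/\delta})$ cells on which $u-\bar u$ varies by at most $\sqrt{\delta T}$. For $u,u'$ in one cell, $\bar u-\bar u'$ belongs to the symmetric convex body
$$\mathcal C=\{w\text{ blockwise constant}:H(Aw)\le CT\}.$$
This body is covered by $(3/\delta)^{pN}$ translates of $\delta\mathcal C$. Refining the cells accordingly leaves at most $\exp(C\sqrt{NT/\delta})$ cells, and on each of them $H(A(u-u'))\le C\delta T$.

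Now $\|\chi_t(z)-\chi_t(z')\|_2^2\le4t^2H(z-z')$. So $\chi_t(A\mathcal U_T)$ has diameter at most $C_t\sqrt T$ and entropy at most $C_tT\sqrt N/r$. By Dudley's bound, $V_T=\sup_{\mathcal U_T}|\langle\psi,\chi_t(Au)\rangle|$ satisfies $\mathbb EV_T^5\le C_t(T^{3/4}N^{1/4})^5$. The supremum in (ii) is at most
$$V_N+\sum_{k\ge1}(V_{2^kN}-\gamma2^{k-1}N)_+ .$$
Since $(V-x)_+\le V^5/x^4$, the $k$th term has mean at most $C_{t,\gamma}2^{-k/4}N$. ∎

Let $\mathcal K$ be either a deterministic compact convex set containing $0$, or the whole space. In the second case assume $\mathbb E|\varepsilon_1|<\infty$. Let $\hat u$ be the lexicographically smallest minimizer of (2) on $\mathcal K$, and put
$$\hat z=A\hat u,\qquad\mathcal I=|\{i:\hat z_i=\varepsilon_i\}|.$$
Comparison with $u=0$ shows that $\hat u$ is integrable. By convexity, a local minimizer of the pair (criterion, $u$) in the lexicographic order is a global one. In particular, if $\hat u$ is interior to $\mathcal K$, then $\hat u=n^{1/2}(\hat\beta-\beta^0)$. In that case, almost surely,
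$$p+|\hat{\mathcal B}|\le\mathcal I\le p(1+|\hat{\mathcal B}|).\tag3$$

To prove the left inequality, let $\mathcal V$ be the space of all $w$ such that each $Dw_j$ is a scalar multiple of $D\hat\beta_j$. Its dimension is $p+|\hat{\mathcal B}|$. If $\mathcal I$ were smaller, some nonzero $w\in\mathcal V$ would have $(Aw)_i=0$ at every exactly fitted observation. The criterion would be affine, hence constant, on $\hat u+xw$ for small $|x|$. This contradicts the choice of $\hat u$. The right inequality holds because a subvector of $Y$ lies in a given proper subspace with probability zero.

Following Knight (1998), write for $y\ne0$
$$\rho_\tau(y-z)-\rho_\tau(y)=-\psi(y)z+\mathcal R(y,z),\qquad\mathcal R(y,z)=(|z|-|y|)_+\mathbf 1_{yz>0}.$$
By (A3), $\mathbb E\mathcal R(\varepsilon_1,z)=\int_0^z(F-\tau)\asymp H(z)$. Define
$$G=\mathbb E\langle\psi,\hat z\rangle,\qquad W=G+\sum_i\mathbb E\mathcal R(\varepsilon_i,\hat z_i),\qquad\Theta_t=\mathbb E\langle\psi,\hat z-\chi_t(\hat z)\rangle .$$
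The next lemma builds on the known link between exact fits and degrees of freedom (Koenker et al., 1994; Li and Zhu, 2008).

**Lemma 5.3.** *Let $t\ge1$, and let $\eta_i$ be the centred version of $\mathbf 1_{\varepsilon_i>t}-\mathbf 1_{\varepsilon_i<-t}$.*

*(a) $0\le G\le W$ and $\mathbb E[H(\hat z)+\mathcal I]\le CW$.*

*(b) $\Theta_t\le CW\,\mathbb E(|\varepsilon_1|-t)_+$ and $\Theta_t\le C\,\mathbb E\langle\eta,\hat z\rangle$.*

*(c) If the error density is log-concave, then $G\le C\,\mathbb E\mathcal I$.*

**Proof.** Fix all errors except $\varepsilon_i=y$, and write $\hat z_i=Z(y)$. Let $\Psi$ be the criterion without its $i$th loss term.

If $Z(y)<y$, then $\hat u$ is a local, hence the global, lexicographic minimizer of $\Psi(u)-\tau(Au)_i$. This point does not depend on $y$; call its $i$th fitted value $U$. Since $\rho_\tau(x)\ge\tau x$, with equality for $x\ge0$, the same point is the solution for every $y'\ge U$. The case $Z(y)>y$ is symmetric. Therefore
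$$Z(y)=\max(L,\min(y,U))$$
for some $L\le U$, possibly infinite, which depend only on the other errors.

All expectations are now conditional on those errors. Put $m=Z(0)$ and
$$h(x)=\mathbb E[\psi_i\mathbf 1_{\varepsilon_i>x}]=\begin{cases}\tau(1-F(x)),&x\ge0,\\(1-\tau)F(x),&x<0.\end{cases}$$
Fubini's theorem gives $\mathbb E\psi_i\hat z_i=\int_L^Uh\ge0$. Checking the cases $L>0$, $U<0$ and $L\le0\le U$ gives $\mathcal R(y,Z(y))=\mathcal R(y,m)$. So observation $i$ contributes to $W$ the amount
$$W_i=\int_L^Uh+\int_0^m(F-\tau)\ \ge\ \int_L^Uh+cH(m).$$

(a) By monotonicity, $|\hat z_i-m|\le C\psi_i(\hat z_i-m)$. As $H$ is 2-Lipschitz, $\mathbb EH(\hat z_i)\le CW_i$.

Fix $\delta_0\in(0,1]$ such that the density is bounded and $h\ge c$ on $[-\delta_0,\delta_0]$. If $[L,U]\subset[-\delta_0,\delta_0]$, then
$$\mathbb P[\hat z_i=\varepsilon_i]=F(U)-F(L)\le C\int_L^Uh.$$
Otherwise either $|m|\ge\delta_0/2$, or $[L,U]\cap[-\delta_0,\delta_0]$ has length at least $\delta_0/2$. Then $W_i\ge c$. In every case $\mathbb P[\hat z_i=\varepsilon_i]\le CW_i$.

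(b) The contribution to $\Theta_t$ is $\int_{[L,U]\setminus[-t,t]}h\le\mathbb E(|\varepsilon_1|-t)_+$. If it is nonzero, then $W_i\ge c$ by the above. This gives the first bound.

Next, $\mathbb E\eta_i\hat z_i=\int_L^U\operatorname{Cov}(\eta_i,\mathbf 1_{\varepsilon_i>x})\,dx$. The covariance is nonnegative, as both functions are nondecreasing. It is at least $F(t)(1-F(x))\ge h(x)$ for $x>t$, and at least $(1-F(-t))F(x)\ge h(x)$ for $x<-t$. This gives the second bound.

(c) For a log-concave density $f$, the ratio $f/(1-F)$ is nondecreasing and $f/F$ is nonincreasing. Thus $h\le Cf$, and $\int_L^Uh\le C(F(U)-F(L))$.

Averaging over the other errors and summing over $i$ proves the lemma. ∎

Comparing the criterion at $\hat u$ and at $0$ gives
$$W+\mathbb E\phi(\hat u)\le2G.\tag4$$
Insert Lemma 5.1(ii) on the left and Lemma 5.2(ii) on the right. Choose $\gamma$ small enough, independently of $t$, to absorb $H$ and $\Omega$ by Lemma 5.3(a). We obtain
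$$W+\mathbb E\Omega(\hat u)\le C_tN+4\nu\,\mathbb E\|\hat u\|_2+8\Theta_t.\tag5$$
Lemma 5.3(a) also gives $\mathbb E\|\hat u\|_2\le C(1+W)$. Under (1), the choice $a=c_0/(\max(s,1)\log(e\Delta))$ makes $\nu^2\le Cc_0$. We fix $c_0$ so small that, for this choice,
$$4\nu\,\mathbb E\|\hat u\|_2\le\frac{1+W}4,\qquad N\le C\Big(1+\frac g\ell+s^2\log^2(e\Delta)\Big).\tag6$$

**Proof of Theorem 3.1.** Let $\mathcal K$ be the whole space. By Lemma 5.3(b), we can fix $t$ with $8\Theta_t\le W/2$. Then (5) gives, for every $a\in(0,1]$,
$$W\le CN+8\nu\,\mathbb E\|\hat u\|_2.\tag7$$
With the choice in (6), $W\le CN$. Conclude by (3) and Lemma 5.3(a). ∎

**Proof of Theorem 3.2.** Here $s\le1/c_1$. Use the partition in (6), so that $N\le C\log^2(eg)$. For $T\ge N$ let
$$\mathcal K=\{u:H(Au)\le T,\ \phi(u)\le T\}.$$
On $\mathcal K$ we have $\|u\|_2+\Omega(u)\le CT$. We first show that the Dudley integral of $A\mathcal K$ is at most $CT$.

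*Large scales.* Let $T^{-1/2}\le\delta\le1$ and $K=\lceil4\log_2(1/\delta)\rceil+1$. Put $b_k=2^{1-k}\Delta$ and
$$S_1=\{j:d_j\ge b_1/2\},\qquad S_k=\{j:b_k/2\le d_j<b_k\}\quad(2\le k\le K).$$
A nonempty $S_k$ has $b_k\ge1$ and consists of at most $2s+1$ intervals, of total length at most $Cb_k$. Since $\ell\ge c_1b_k$, Lemma 5.1(i) gives $\sum_{j\in S_k,\,j\ge2}\|Du_j\|_q\le CTb_k^{-1/2}$ on $\mathcal K$.

Let $u^{(1)}$ be the restriction of $u$ to these intervals and to the singletons of $\mathcal B^0$. These are at most $CK$ blocks, and the corresponding $\Omega$ is at most $CKT$. By Lemma 5.2(i), $\mathcal K$ splits into at most $\exp(C\delta^{-3/2})$ cells on which $u^{(1)}$ varies by at most $\delta T$.

At most $2s\delta^4g$ indices remain. By (A1) and the Cauchy–Schwarz inequality,
$$\|A(u-u^{(1)})\|_\infty\le Cn^{-1/2}(\delta^4g)^{1/2}T\le C\delta^2T.$$
For $u,u'$ in one cell, $z=A(u-u')$ is therefore a sum $z'+z''$ with $\|z'\|_2\le C\delta T$ and $\|z''\|_\infty\le C\delta^2T$. Distinguishing whether $|z_i|\ge2|z_i''|$ gives
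$$z_i^2\le4(z'_i)^2+(1+2\|z''\|_\infty)H(z_i).$$
Since $H(z)\le4T$, we get $\|z\|_2\le C\delta T$. Thus $\mathcal E(A\mathcal K,r)\le C(T/r)^{3/2}$ for $r\ge C\sqrt T$.

*Small scales.* Take $\delta=T^{-1/2}$, so that each cell has diameter at most $C\sqrt T$. Apply Lemma 5.2(i) within each cell, with the partition in (6). Since $N\le T$, this gives $\mathcal E(A\mathcal K,r)\le CT^{3/4}+CT^{3/2}/r$. Integrating over the two ranges proves the claim.

The variables $\eta_i$ of Lemma 5.3 are bounded by 2 and tend to zero in probability as $t\to\infty$. Hence their sub-Gaussian norm $\sigma_t$ tends to zero. Lemma 5.3(b) and Dudley's bound give $\Theta_t\le C\sigma_tT$. By (5) and (6),
$$W\le C_tN+C\sigma_tT,$$
where the last constant does not depend on $t$.

By (4), $\mathbb E\phi(\hat u)\le W$. Together with $\phi(u)\ge-\nu\|u\|_2$, this gives $\mathbb E|\phi(\hat u)|\le C(1+W)$. Markov's inequality now yields
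$$\mathbb P\big[H(\hat z)+|\phi(\hat u)|+\mathcal I\ge T\big]\le C_tN/T+C\sigma_t.$$
Choose first $t$ and then $T/N$ large. Outside this event $\hat u$ is interior to $\mathcal K$, so $|\hat{\mathcal B}|\le T$ and $n^{1/2}\|\hat\beta-\beta^0\|_2\le CT$. ∎

**Proof of Theorem 3.4.** Let $\mathcal K$ be the whole space, and let $u$ be any function of $\psi$. Each value of $\psi_i$ has probability at least $\min(\tau,1-\tau)$. Conditioning on $\psi$ therefore gives $\sum_i\mathbb E\mathcal R(\varepsilon_i,(Au)_i)\le C\,\mathbb EH(Au)$. Comparing the criterion at $\hat u$ and at $u$,
$$2G\ge W+\mathbb E\phi(\hat u)+\Gamma,\qquad\Gamma=\mathbb E\big[\langle\psi,Au\rangle-CH(Au)-\phi(u)\big].$$
By (6), $W+\mathbb E\phi(\hat u)\ge-1$. Lemma 5.3(c) and (3) then give
$$\mathbb E|\hat{\mathcal B}|\ge c\,\Gamma-C.\tag8$$

Take $M$ disjoint intervals $P$ and Euclidean unit vectors $e_P\in\mathbb R^p$. Let $w_P$ equal $|P|^{-1/2}e_P$ on $P$ and zero elsewhere. The centred variable $\langle\psi,Aw_P\rangle$ has variance at least $c$ and fourth moment at most $C$. By Hölder's inequality, its positive part has mean at least a constant $c_2>0$.

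For a deterministic vector $y$ and $0<\alpha\le1/2$, put
$$u=\alpha\Big(\sum_P\pi_Pw_P-y\Big),\qquad\pi_P=\mathbf 1\{\langle\psi,Aw_P\rangle>0\}.$$
Then
$$\Gamma\ge c_2\alpha M-C\alpha^2M-CH(\alpha Ay)-\mathbb E\phi(u).\tag9$$

*Equal intervals.* Take $y=0$ and $M=\lfloor g/\lceil B\ell\rceil\rfloor$ intervals of length $\lceil B\ell\rceil$. Then $\phi(u)\le C\alpha MB^{-1/2}$. A large constant $B$ and a small constant $\alpha$ give $\Gamma\ge cg/(1+\ell)-C$.

*Intervals next to the changes.* Let $J,K\ge1$ be integers with $J4^K\le\Delta$. Starting at each $k\in\mathcal B^0$, place consecutively $J$ intervals of length $1$, then $J$ of length $4$, and so on up to length $4^{K-1}$. Their total length is less than $\Delta$. Let $e_P$ be the direction of $D\theta_k$. Let $m_P\in\{0,\dots,J-1\}$ be the rank of $P$ among the intervals of its length attached to $k$. Put
$$y=\sum_P(2J-m_P)w_P,\qquad\text{so that}\quad M=sJK,\quad\|y\|_2^2\le4J^2M.$$

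Along the intervals attached to $k$, the positive numbers $|P|^{-1/2}(2J-m_P-\pi_P)$ are nonincreasing, whatever the $\pi_P$. Suppose $2\alpha J\le\|D\theta_k\|_2$ for all $k\in\mathcal B^0$. Then $\theta+u$ only splits each true jump into nonnegative multiples of that jump, with the same sum. Hence $\phi(u)=0$.

If $\Delta\ge4$, take $J=1$ and $K=\lfloor\log_4\Delta\rfloor$. Then $H(\alpha Ay)\le C\alpha^2M$, and (9) gives $\Gamma\ge csK$. With (8) and the first construction, this proves (i).

For (ii) take $K=\lfloor\frac14\log_4\Delta\rfloor$ and $J=\lfloor c_3sK\rfloor$, with a small constant $c_3\le1$. Then $J\ge1$ for large $\Delta$, $J4^K\le\Delta$, and $J\le(s\Delta)^{1/2}\le n^{1/2}$. So the construction applies.

Let $\bar y=y/\|y\|_2$ and $o=\pm n^{-1/2}(1,\dots,1)^\top$, with the sign chosen so that $o^\top\bar y\ge0$. Let $Q$ be the orthogonal discrete cosine matrix, whose first row is constant and whose entries are at most $(2/n)^{1/2}$ in modulus. Define $\mathbb X=n^{1/2}A$ by
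$$A=Q(\mathrm{Id}+\bar yo^\top)^{-1}=Q-\frac{Q\bar y\,o^\top}{1+o^\top\bar y}.\tag{10}$$
The entries of $\mathbb X$ are at most $\sqrt2+1$ in modulus, and the singular values of $A$ lie in $[1/2,2]$. Moreover $A(\bar y+o)=Qo$ is the first coordinate vector, up to sign.

In the test vector, replace $y$ by $y^*=y+\|y\|_2\,o$. This does not change $\phi(u)$. Since $Ay^*$ has a single nonzero coordinate,
$$H(\alpha Ay^*)\le2\alpha\|y\|_2\le4\alpha J\sqrt M\le4\alpha\sqrt{c_3}\,M.$$
For small $c_3$ and $\alpha$, (9) gives $\Gamma\ge cM\ge c\Lambda$, where $\Lambda=s^2\log^2(e\Delta)$. The first assertion follows from (8) and $|\hat{\mathcal B}\setminus\mathcal B^0|\ge|\hat{\mathcal B}|-s$.

Finally apply (7) with $a=B/(s\log(e\Delta))$. For a constant $B$, this is at most one when $\Delta$ is large. We get
$$c\Lambda\le\mathbb E|\hat{\mathcal B}|\le CW\le C\Big(1+\frac g\ell+\frac\Lambda B\Big)+C(1+B)^{1/2}\,\mathbb E\|\hat u\|_2 .$$
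Taking $B$ large proves the second assertion. ∎

**Proof of Theorem 3.5.** We may assume $T\ge R_n$. Take $a=1$, so that $N+\nu^2\le CR_n$, and let $\mathcal K=\{u:\|u\|_2^2+\Omega(u)\le T\}$.

On each block, write $u$ as its first value plus the cumulated differences. The definition of $\kappa_n$ gives, for $u\in\mathcal K$,
$$\|Au\|_\infty\le C\kappa_n\Big(\sum_P|P|^{1/2}\|u_{\min P}\|_2+\Omega(u)\Big)\le C\kappa_n\big(\sqrt N\|u\|_2+\Omega(u)\big)\le C\kappa_nT\le C.$$
Hence $\Theta_t=0$ for a constant $t$, and $\|u\|_2^2\le CH(Au)$ on $\mathcal K$. Now (5) gives $W+\mathbb E\Omega(\hat u)\le CN+C\nu\sqrt W$, so that
$$\mathbb E\big[\|\hat u\|_2^2+\Omega(\hat u)+\mathcal I\big]\le CR_n.$$
When the sum in brackets is less than $T$, the point $\hat u$ is interior to $\mathcal K$ and (3) applies. Markov's inequality finishes the proof. ∎

**Proof of Theorem 3.6.** Use the partition with $a=1$. Let $\eta_i$ now be any i.i.d. centred variables with a finite moment of order $r_0$. We claim that for each $\gamma>0$ there is a random variable $V$ such that
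$$\langle\eta,Au\rangle\le V\|u\|_2+\gamma\Omega(u)\ \text{ for all }u,\qquad\mathbb EV^2\le C_\gamma N.\tag{11}$$

Bisect each block repeatedly into nearly equal parts, and take the associated orthonormal Haar basis in each of the $p$ coordinates. Level $k\ge0$ has at most $pN2^k$ vectors $w$. Each has zero sum and is supported on an interval of length at most $2^{1-k}|P|$. So the sum of $|\langle w,u\rangle|$ over level $k$ is at most $C2^{-k/2}\Omega(u)$.

Choose $\alpha$ with $1/(r_0-2)<\alpha<1/2$. Put $t_w=c\gamma2^{\alpha k}$ on level $k$, and $t_w=0$ for the blockwise constant basis vectors. The inequality in (11) then holds with
$$V^2=\sum_w(|\langle\eta,Aw\rangle|-t_w)_+^2.$$
The Marcinkiewicz–Zygmund inequality gives $\mathbb E|\langle\eta,Aw\rangle|^{r_0}\le C$. Hence $\mathbb EV^2\le C_\gamma N\sum_{k\ge0}2^{k(1-\alpha(r_0-2))}\le C_\gamma N$, which proves the claim.

Let $\hat u$ and $\hat z=A\hat u$ now denote the LS solution. Then $\|\hat z\|_2^2+\phi(\hat u)\le2\langle\varepsilon,\hat z\rangle$. By Lemma 5.1(ii) and (11),
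$$\mathbb E\big[\|\hat u\|_2^2+\Omega(\hat u)\big]\le C(N+\nu^2)\le CR_n.$$

For the count we use the divergence, as in Meyer and Woodroofe (2000) and Tibshirani and Taylor (2011). The map $\varepsilon\mapsto\hat z$ is a proximal map. Its Jacobian therefore exists almost everywhere and is symmetric, with eigenvalues in $[0,1]$.

Define $\mathcal V$ as in the proof of (3), using $\hat\beta_{LS}$. For $w\in\mathcal V$ and small $|x|$ we have $\partial\phi(\hat u+xw)=\partial\phi(\hat u)$. So $\hat u+xw$ is the solution for the errors $\varepsilon+xAw$. The Jacobian thus fixes $A\mathcal V$, and $\operatorname{div}\hat z\ge p+|\hat{\mathcal B}_{LS}|$. Integration by parts and (11), with $\eta_i=-(f'/f)(\varepsilon_i)$, give
$$\mathbb E|\hat{\mathcal B}_{LS}|\le\mathbb E\operatorname{div}\hat z=\mathbb E\langle\eta,\hat z\rangle\le CR_n.$$

On each event $\{\hat{\mathcal B}_{LS}=\mathcal B\}$, the vector $\hat z$ lies in a fixed affine space of dimension $p(1+|\mathcal B|)$. Hence $\operatorname{div}\hat z\le p(1+|\hat{\mathcal B}_{LS}|)$ almost everywhere. For Gaussian errors, $\mathbb E\operatorname{div}\hat z=\mathbb E\langle\varepsilon,\hat z\rangle/\operatorname{Var}\varepsilon_1$. For any $u$, optimality gives
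$$2\langle\varepsilon,\hat z\rangle\ge\big[\|\hat z\|_2^2+\phi(\hat u)\big]+\big[2\langle\varepsilon,Au\rangle-\|Au\|_2^2-\phi(u)\big].$$
The first bracket is at least $-Cs\ell/\Delta$ by Lemma 5.1(i). For the second, take the two test vectors from the proof of Theorem 3.4(i), with $2\varepsilon$ in place of $\psi$. The estimates for those vectors used $H$ only through $H(z)\le\|z\|_2^2$, so they apply unchanged and give the lower bound. ∎
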